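# Hidden Convexity in 0-1 Loss Minimization under Finite Mixtures of Log-Concave Designs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Convex surrogates are used in classification because the empirical 0-1 risk is hard to minimize in the worst case. We ask what happens when the data follow a binary response model. The covariates come from a mixture of a fixed number of log-concave distributions, whose second moment matrices are comparable but need not commute. The components share a linear Bayes boundary that cuts each of them. Each has its own unknown monotone link, smooth and with positive slope at the boundary. As $p\to\infty$ and $p/n\to0$, the smallest training error of a linear rule lies $\{\mathcal E+o_p(1)\}(p/n)^{2/3}$ below that of the Bayes rule, where $\mathcal E$ is obtained from an ordinary differential equation. Every linear rule attaining this value to leading order has an excess misclassification rate one third as large. If the component labels are observed, such a rule can be computed in polynomial time, by convex surrogate fits followed by kernel weighted gradient steps. The results rest on a new convexity theorem for a Perron eigenvalue.

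**Key words and phrases:** Binary classification, convex surrogate, cube root asymptotics, kernel weighting, spin glass, 0-1 loss.

## 1 Introduction

A subject with covariate vector $X\in\mathbb R^p$, whose first component is 1, is to be given a label $Y\in\{1,-1\}$. Let $\ell(\alpha)=1(\alpha\le0)$. The rule $\mathrm{sign}(\beta^\top X)$ has misclassification rate and, on $n$ independent observations, training error
$$R(\beta)=E\,\ell(Y\beta^\top X),\qquad \hat R(\beta)=\frac1n\sum_{i=1}^n\ell(Y_i\beta^\top X_i).$$
A minimizer of $\hat R$ is the maximum score estimator of Manski (1975). Finding one is NP-hard (Arora et al., 1997), so $\ell$ is usually replaced by a convex surrogate (Bartlett et al., 2006).

Xiong, Shao and Wang (2019) studied this replacement when $P(Y=1|X)=g(\beta_0^\top X)$. They constructed valid surrogates for known $g$. For unknown $g$ they proposed a kernel weighted quadratic surrogate, which does not need an elliptical design and which they tested on normal mixtures. Their starting point, however, is a worst-case hardness result. It leaves open whether $\hat R$ is hard to minimize under such a model, and how well its minimizer classifies.

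We allow a group label $G\in\{1,\dots,k\}$, with $X$ log-concave in each group and
$$P(Y=1|X,G=j)=g_j(\beta_0^\top X),\qquad g_j(0)=1/2.\tag{1}$$
Equal links give the model of Xiong et al. with a mixture design. Unequal links give a heteroskedastic model of Manski's type.

For fixed $p$, the maximum score estimator converges at rate $n^{-1/3}$ (Kim and Pollard, 1990). For growing $p$, Mukherjee et al. (2021) obtained the rate $(p/n)^{1/3}$ up to a logarithm, under weaker conditions than ours but without a constant or an efficient algorithm. Smoothing (Horowitz, 1992) and surrogate scores (Liu et al., 2026) lead to different estimators. Agnostic learners for log-concave designs, such as that of Awasthi et al. (2017), guarantee a constant multiple of the optimal error, which is much coarser than the scale $(p/n)^{2/3}$ at issue.

Under conditions (C1)–(C3) below, which include fixed $k$, $p\to\infty$ and $p/n\to0$, we prove that a minimizer $\hat\beta$ of $\hat R$ satisfies
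$$\hat R(\beta_0)-\hat R(\hat\beta)=\{\mathcal E+o_p(1)\}\Big(\frac pn\Big)^{2/3},\qquad R(\hat\beta)-R(\beta_0)=\Big\{\frac{\mathcal E}3+o_p(1)\Big\}\Big(\frac pn\Big)^{2/3}.$$
When $G$ is observed, we also give a polynomial-time algorithm that minimizes $\hat R$ to within $o_p\{(p/n)^{2/3}\}$, without knowing the links or the design. We make no claim about computing an exact minimizer.

For one Gaussian group, the local training error is approximately an isotropic random field of the kind studied by Mézard and Parisi (1991) and Fyodorov and Sommers (2007). On spheres this is a one-species spin glass, whose maximum (Chen and Sen, 2017) and optimization (Subag, 2021; El Alaoui et al., 2021) are understood. A mixture produces several species, described by matrices that need not commute. The closest work we know, by Huang and Sellke (2024) and Ben Arous and Kivimae (2024), places the species on orthogonal blocks of coordinates. Moreover, in many spin glasses the best known algorithms stop short of the maximum. Our central finding is that no such gap occurs for the fields generated by the 0-1 loss, whatever the number of species and however their matrices are aligned.

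Section 2 proves the convexity theorem responsible for this and defines $\mathcal E$. Section 3 solves a Gaussian version of the problem. Its upper bound adapts Guerra (2003) and Aizenman et al. (2003). Its lower bound uses two-phase incremental message passing, as in Huang and Sellke (2024), with the conditioning method of Bolthausen (2014). Section 4 transfers both bounds to log-concave data. The technical lemmas are proved in the Supplementary Material at the end.

## 2 Convexity Behind the 0-1 Loss

### 2.1 The risk function near its minimizer

Write $T=\beta_0^\top X$, $d=p-1$ and $r=(d/n)^{1/3}$. The law of $(X,G)$ and $\beta_0$ may change with $n$. We assume the following.

**(C1)** $k$ is fixed, $p\to\infty$ and $p/n\to0$.

**(C2)** Each $g_j$ is a fixed distribution function with $g_j(t)=1/2+\gamma_jt+O(t^2)$ and $\gamma_j>0$.

**(C3)** Given $G=j$, the non-constant part of $X$ has a log-concave density. For a constant $c>0$ and all $i,j$,
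$$P(G=j)\ge c,\quad c\le P(T>0|G=j)\le1-c,\quad c\le\mathrm{Var}(T|G=j)\le1/c,$$
and $E(XX^\top|G=j)\succeq c\,E(XX^\top|G=i)$.

Rescale $\beta_0$ so that $\gamma_1=1$. Constants $C$ do not depend on $n$. Choose a linear function $V=(1,W^\top)^\top\in\mathbb R^d$ of $X$ such that, given $G=1$, $W$ has mean zero and identity covariance and is uncorrelated with $T$. Define $\beta_\theta$ by $\beta_\theta^\top X=T+\theta^\top V$. Let $f_j$ be $P(G=j)$ times the density of $T$ at 0 in group $j$, and put
$$\Sigma_j=E(VV^\top|T=0,G=j),\quad a_j=\frac{f_j}{2\sqrt\pi},\quad A_j=a_j^2\Sigma_j,\quad \Gamma_j=2f_j\gamma_j\Sigma_j,\quad\Gamma=\sum_j\Gamma_j.$$
Conditioning on $T=0$ refers to the upper semicontinuous version of the density.

**Lemma 1.** *Under (C1)–(C3), the following hold uniformly in $n$.*

*(i) If $Q$ has four orthonormal rows and $f$ is the density of $(T,QW)$ in a group, then $f(t,y)\le Ce^{-|y|/C}$. Also $\int\sup_{|t|\le\delta}|f(t,y)-f(0,y)|\,dy\to0$ as $\delta\to0$, uniformly in $Q$.*

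*(ii) The numbers $f_j$ and the eigenvalues of $\Sigma_j$ lie in $[1/C,C]$.*

*(iii) $R(\beta_\theta)-R(\beta_0)=\frac12\theta^\top\Gamma\theta+o(|\theta|^2)$ as $\theta\to0$.*

*(iv) If the excess misclassification rate of $\beta$ in group 1 tends to 0, then $\beta$ is eventually a positive multiple of some $\beta_\theta$ with $\theta\to0$.*

### 2.2 A convex function and its level paths

Here and in Section 3, $A_1,\dots,A_k,\Gamma$ may be any symmetric $d\times d$ matrices with eigenvalues in $[1/C,C]$. The symbol $\mathrm{tr}$ denotes the trace **divided by $d$**. Powers of vectors and inequalities between vectors are taken componentwise. For $z\in[0,\infty)^k$ let
$$K(z)=\Gamma+\sum_jz_jA_j,\qquad\Lambda(z)=d^{-1}\log\det K(z),\qquad I(z)=-\nabla^2\Lambda(z).$$
Then $\Lambda_j:=\partial_j\Lambda=\mathrm{tr}(A_jK^{-1})$ and $I_{ij}=\mathrm{tr}(A_iK^{-1}A_jK^{-1})\asymp(1+|z|)^{-2}$.

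For nonzero $J\in[0,\infty)^k$, let $\lambda(J,z)$ be the largest eigenvalue of $\frac12\mathrm{diag}(J^3)I(z)$. By the Perron–Frobenius theorem it is simple, also when some $J_j$ vanish. Hence $\lambda$ is smooth, and so is its eigenvector $v\ge0$, normalized by $\sum v_j=1$. The vectors $v$ and $J$ have the same support. Since $I$ is the Gram matrix of the matrices $K^{-1/2}A_jK^{-1/2}$,
$$\lambda(J,z)=\max_{M=M^\top\ne0}\ \frac{\sum_jJ_j^3\{\mathrm{tr}(A_jM)\}^2}{2\,\mathrm{tr}(KMKM)}.\tag{2}$$

**Theorem 1.** *For positive definite $A_1,\dots,A_k,\Gamma$, the function $\lambda$ is jointly convex on $(0,\infty)^k\times[0,\infty)^k$.*

*Proof.* Fix a point and a line through it. A common congruence of the matrices leaves $I$ unchanged. We may therefore assume that along the line $K_t=\mathrm{Id}+tE$ and $J_j(t)=J_j(1+te_j)$.

Put $F_j=(J_j^3/2)^{1/2}A_j$. Let $M$ attain (2) at $t=0$ with $\mathrm{tr}M^2=1$, and let $x_j=\mathrm{tr}(F_jM)$. Stationarity gives $\sum_jx_jF_j=\lambda M$. In (2) we use the trial matrix
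$$K_t^{-1/2}MK_t^{-1/2}=M-tS+t^2U+O(t^3),$$
where $S=\frac12(EM+ME)$ and $U=\frac14EME+\frac38(E^2M+ME^2)$. This keeps the denominator constant. With $y_j=\mathrm{tr}(F_jS)$,
$$\lambda(t)\ge\sum_j(1+te_j)^3\{x_j-ty_j+t^2\mathrm{tr}(F_jU)\}^2+O(t^3),$$
with equality at $t=0$. The coefficient of $t^2$ on the right is
$$3\sum_j(e_jx_j-y_j)^2-2\sum_jy_j^2+2\lambda\,\mathrm{tr}(MU).$$
By (2), $\sum y_j^2\le\lambda\,\mathrm{tr}S^2$. The coefficient is therefore at least
$$2\lambda\{\mathrm{tr}(MU)-\mathrm{tr}S^2\}=\frac\lambda2\{\mathrm{tr}(E^2M^2)-\mathrm{tr}(EMEM)\}\ge0,$$
by the Cauchy–Schwarz inequality. Thus $\lambda''(0)\ge0$. ∎

Formula (2) shows that $\nabla_z\lambda<0$ and $\nabla_J\lambda\ge0$, and homogeneity gives $J^\top\nabla_J\lambda=3\lambda$. Hence $m=-v^\top\nabla_J\lambda/v^\top\nabla_z\lambda$ is smooth and positive. A *level path* is a solution on an interval $[t_0,t_1]$ of
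$$\dot J=v,\qquad\dot z=mv,\qquad z(t_0)=0,\qquad\lambda(J(t_0),0)=1.\tag{3}$$
The choice of $m$ keeps $\lambda=1$. We write $J^\circ=J(t_0)$. If $J>0$, then along the path
$$\Psi:=\mathrm{diag}(2J^{-3})-I(z)\succeq0,\qquad\Psi v=0,\qquad\frac d{dt}J^{-2}=-I(z)\dot J.\tag{4}$$

**Lemma 2.** *For each $\epsilon\in(0,\infty)^k$ with $|\epsilon|$ small enough, some level path ends at $J(t_1)=\epsilon^{-1/2}$. On any such path, $J>0$ and $m$ is nondecreasing.*

*Proof.* Take $t=\sum J_j$ as time. Since $\lambda\asymp|J|^3(1+|z|)^{-2}$, solutions exist for all later times and $|J^\circ|\asymp1$. Each point of the unit simplex is the direction of exactly one $J^\circ$. Map it to $J(t_1)/t_1$, where $t_1=\sum\epsilon_j^{-1/2}$. This map is continuous, and it sends each face into itself because zero coordinates stay zero. By Brouwer's theorem it is onto. Preimages of interior points are interior, so $J>0$.

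Fix a time. The derivative of $a^\top\Psi b$ in the direction $(w,mw)$ is
$$\mathcal T[a,b,w]=-6\sum_ja_jb_jw_jJ_j^{-4}+m\nabla^3\Lambda[a,b,w],$$
which is symmetric in its three arguments. First-order perturbation of the eigenvalue gives $\nabla\lambda^\top(w,mw)=-\mathcal T[v,v,w]/\sigma$, where $\sigma=2\sum v_j^2J_j^{-3}$. Differentiating $\Psi v=0$ along the path gives $\mathcal T[\dot v,v,v]=-\dot v^\top\Psi\dot v$. Differentiating $\lambda=1$ twice now yields
$$0=\nabla^2\lambda[(v,mv),(v,mv)]+\dot v^\top\Psi\dot v/\sigma+\dot m\,v^\top\nabla_z\lambda.$$
The first term is nonnegative by Theorem 1, and the second by (4). As $v^\top\nabla_z\lambda<0$, we get $\dot m\ge0$. ∎

For such a path define
$$\mathcal E_\epsilon=\frac12\Big\{\nabla\Lambda(0)^\top J^\circ+\int\nabla\Lambda(z)^\top dJ+\int(J^{-2}-\epsilon)^\top dz\Big\},\qquad\mathcal E=\lim_{\epsilon\to0}\mathcal E_\epsilon.\tag{5}$$
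Theorem 2 shows that the limit exists and does not depend on the paths chosen. It may depend on $n$ through the matrices.

Equation (3) can sometimes be solved by hand. Suppose that $\Gamma=\sum w_jA_j$ with $w>0$, and that $w_j^2\,\mathrm{tr}(A_j\Gamma^{-1})=\mu$ for all $j$. Put $x_0=(2/\mu)^{1/3}$. Then $J=xw$, $z=\{(x/x_0)^{3/2}-1\}w$, $x\ge x_0$, traces a level path. The three terms in braces in (5) tend to $x_0$, $2x_0$ and $3x_0/2$, so $\mathcal E=9x_0/4$. This covers two examples.

**Example 1 (scale mixtures).** If $\Sigma_j=\sigma_j^2\Sigma$, which includes $k=1$, then
$$\mathcal E=\frac94\Big\{\frac{(\sum f_j\sigma_j)^2}{4\pi\sum f_j\gamma_j\sigma_j^2}\Big\}^{1/3}.$$

**Example 2 (balanced mixtures).** If $\gamma_j^2\,\mathrm{tr}(\Sigma_j\Gamma^{-1})$ is the same for all $j$, then $\mathcal E=\frac94\{\sum_jf_j/(4\pi\gamma_j)\}^{1/3}$, whether or not the $\Sigma_j$ commute.

## 3 Applications in a Gaussian Model

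Let $\psi_s(t)=\Phi(t/\sqrt s)$, where $\Phi$ is the standard normal distribution function, and let $\psi_0(t)=1(t>0)$. Let $\mathbb W_j$ be independent white noises on $\mathbb R\times\mathbb R^d$ with intensities $(2\sqrt\pi/d)\,dt\otimes N(0,A_j)$. Define
$$B_j(u,s)=\int\{\psi_s(t+u^\top x)-\psi_0(t)\}\,\mathbb W_j(dt,dx),\qquad H(u)=\sum_jB_j(u,0)-\tfrac12u^\top\Gamma u.$$
Write $\|u\|_j^2=u^\top A_ju$ and $D(x)=2\sqrt{2x}$. Since $\psi_s$ is $\psi_0$ averaged over a normal shift, integration in $t$ gives
$$2d\,\mathrm{Cov}\{B_j(u,s),B_j(u',s')\}=D(\|u\|_j^2+s)+D(\|u'\|_j^2+s')-D(\|u-u'\|_j^2+s+s').\tag{6}$$
Increments thus have variance at most $C(|u-u'|+|s-s'|^{1/2})/d$. By Dudley's bound, for $\delta\le1$,
$$E\sup_{|u|\le\varrho,\ s\le\delta}|B_j(u,s)-B_j(u,0)|\le C_\varrho\,\delta^{1/5}.\tag{7}$$
By Gaussian concentration, suprema over bounded sets are within $O_p(d^{-1/2})$ of their means.

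A *schedule* consists of an integer $L$ and numbers $s_j^l>0$, $z_j^l\ge0$, $c_j^l$ and $b_j^{li}$. Starting from $u^0=0$, it defines the recursion
$$u^{l+1}=u^l+K(z^l)^{-1}\sum_j\Big\{c_j^l(\zeta_j^l-\zeta_j^{l-1})-\sum_{i\le l}b_j^{li}A_ju^i\Big\},\qquad 0\le l<L,\tag{8}$$
where $\zeta_j^l=\nabla_uB_j(u^l,s_j^l)$. Quantities with index $-1$ are zero.

**Theorem 2.** *Let $k$ be fixed, and let the eigenvalues of $A_j$ and $\Gamma$ lie in a fixed compact subset of $(0,\infty)$. There is a constant $\varrho_0$ for which the following hold.*

*(i) The limit $\mathcal E$ in (5) exists, does not depend on the paths, and satisfies $\mathcal E\asymp1$.*

*(ii) For fixed $\varrho\ge\varrho_0$, $\max_{|u|\le\varrho}H(u)=\mathcal E+o_p(1)$ as $d\to\infty$.*

*(iii) Given $\eta>0$, every subsequence has a further subsequence and a fixed schedule admitting random points $u^1,\dots,u^L$ that satisfy (8) up to errors of norm $o_p(1)$ and have $H(u^L)\ge\mathcal E-\eta-o_p(1)$. Their norms are at most $\varrho_0$ with probability tending to one. Their increments are conditionally centered Gaussian, with covariance of norm $O(1/d)$.*

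To prove this, fix $\epsilon$ and a level path from Lemma 2. Along a subsequence, $\Lambda$ converges with all derivatives on compact sets and $J^\circ$ converges. The paths then converge as well. We may thus work with one limiting $\Lambda$ and one path, which still has $J>0$ and nondecreasing $m$.

### 3.1 An upper bound

Divide the path into $L$ equal time steps, with values $J^0=J^\circ,\dots,J^L=\epsilon^{-1/2}$. By Lemma 2 we can choose $0<m_1<\dots<m_L$ within $1/L$ of the corresponding values of $m$. Put $z^l=\sum_{1\le i\le l}m_i(J^i-J^{i-1})$.

Consider the tree with leaves $\alpha\in\mathbb N^L$. Give the children of each node at depth $l-1$ the points of an independent Poisson process with intensity $x\mapsto dm_le^{-dm_lx}$. Let $\nu_\alpha$ be the sum of the points on the way to $\alpha$. Give every node, including the root, an independent mark whose law depends only on the depth. If $F_L(\alpha)$ is a function of the marks on the way to $\alpha$, then
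$$E\max_\alpha\{\nu_\alpha+F_L(\alpha)\}=E\max_\alpha\nu_\alpha+EF_0,\qquad F_{l-1}=\frac1{dm_l}\log E_le^{dm_lF_l},\tag{9}$$
where $E_l$ integrates the mark at depth $l$. Indeed, adding independent copies of a variable $F$ to the points of such a process shifts it, in law, by $(dm_l)^{-1}\log Ee^{dm_lF}$. Applying this from the leaves upward gives (9). The maxima of the subtrees have the exponential moments needed because $m_{l-1}<m_l$.

Let $\vartheta_j(x)=2/x+2\epsilon_jx-4\sqrt{\epsilon_j}$, which decreases to 0 at $x=J_j^L$. By the arithmetic-geometric mean inequality,
$$D(y+2\epsilon_j)-D(2\epsilon_j)\le xy+\vartheta_j(x),\qquad x>0,\ y\ge0.\tag{10}$$
Fix $q\ge0$ and $\eta>0$, and let $\mathcal U=\{u:q_j\le\|u\|_j^2\le q_j+\eta\text{ for all }j\}$. We use three independent sums of centered Gaussian marks along the way to $\alpha$.

- The vector $h_\alpha$ has covariance $\sum_jJ_j^0A_j/d$ at the root and $\sum_j(J_j^l-J_j^{l-1})A_j/d$ at depth $l\ge1$.
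- The scalar $\Theta_\alpha$ has variance $\sum_j\{\vartheta_j(J_j^{l-1})-\vartheta_j(J_j^l)\}/(2d)$ at depth $l\ge1$.
- The scalar $\Xi_\alpha$ has variance $q^\top(J^l-J^{l-1})/d$ at depth $l\ge1$.

Let $\alpha$ and $\alpha'$ have their last common ancestor at depth $l$. Between $(u,\alpha)$ and $(u',\alpha')$, the process $h_\alpha^\top u+\Theta_\alpha$ has increment variance
$$d^{-1}\sum_j\big\{J_j^l\|u-u'\|_j^2+\vartheta_j(J_j^l)+(J_j^L-J_j^l)(\|u\|_j^2+\|u'\|_j^2)\big\}.$$
By (6) and (10), on $\mathcal U$ this dominates the increment variance of $\sum_jB_j(u,\epsilon_j)+\Xi_\alpha$. Apply the Sudakov–Fernique inequality conditionally on $\nu$, with common mean $\nu_\alpha-u^\top\Gamma u/2$. On $\mathcal U$,
$$h^\top u-\tfrac12u^\top\Gamma u\le\tfrac12h^\top K(z^L)^{-1}h+\tfrac12\sum_j(q_j+\eta)z_j^L.$$

In (9), $\Xi$ contributes $q^\top z^L/2$, which cancels the same term above. A Gaussian integral shows that step $l$ of (9) turns $\frac12h^\top K(z^l)^{-1}h$ into
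$$\tfrac12h^\top K(z^{l-1})^{-1}h+\{\Lambda(z^l)-\Lambda(z^{l-1})\}/(2m_l).$$
Hence $E\max_{\mathcal U}\{\sum_jB_j(u,\epsilon_j)-\frac12u^\top\Gamma u\}$ is at most
$$\frac12\nabla\Lambda(0)^\top J^\circ+\sum_l\frac{\Lambda(z^l)-\Lambda(z^{l-1})}{2m_l}+\sum_{l,j}\frac{m_l}4\{\vartheta_j(J_j^{l-1})-\vartheta_j(J_j^l)\}+\frac\eta2\sum_jz_j^L.$$
This tends to $\mathcal E_\epsilon$ as $L\to\infty$ and $\eta\to0$. A bounded number of sets $\mathcal U$ cover any fixed ball. Concentration and (7) therefore give
$$\max_{|u|\le\varrho}H(u)\le\mathcal E_\epsilon+C_\varrho|\epsilon|^{1/5}+o_p(1).\tag{11}$$

### 3.2 A recursion that attains the bound

We now give new meanings to $J^l$ and $z^l$. For vectors $s^0>0$, $z^l\ge0$ and $w^l>0$, chosen below so that $s^L>0$, put
$$s^{l+1}=s^l-I(z^l)w^l,\quad J^l=(s^l)^{-1/2},\quad\Delta^l=J^l-J^{l-1}>0,\quad c_j^l=(w_j^l/\Delta_j^l)^{1/2}.$$
Consider the following variant of (8), started at $u^0=0$ and $\hat s^0=s^0$. Let $\Pi_l$ be the orthogonal projection onto the complement of $\{A_ju^i:i\le l,\ j\le k\}$. With $\zeta_j^l=\nabla B_j(u^l,\hat s_j^l)$, set
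$$\omega_j^l=\Pi_l(\zeta_j^l-\zeta_j^{l-1}),\qquad u^{l+1}=u^l+\Pi_lK(z^l)^{-1}\sum_jc_j^l\omega_j^l,\qquad\hat s_j^{l+1}=\hat s_j^l-\|u^{l+1}-u^l\|_j^2.$$
Stop moving if some $\hat s_j^l<s_j^l/2$. Define $\hat J^l$ and $\hat\Delta^l$ from $\hat s^l$ as above, and let $\chi_j^l=-\frac12(\hat s_j^l)^{-3/2}$.

The increments of $u^l$ are orthogonal with respect to every $A_j$. Hence $\|u^l-u^i\|_j^2+\hat s_j^l+\hat s_j^i=2\hat s_j^i$ for $i\le l$. Treating the points and bandwidths as fixed, differentiation of (6) gives
$$d\,\mathrm{Cov}(\zeta_j^l,\zeta_j^i)=\hat J_j^iA_j+\chi_j^iA_j(u^l-u^i)(u^l-u^i)^\top A_j,\qquad i\le l.\tag{12}$$
So $\omega_j^l$ is a linear functional of $\mathbb W_j$ that is orthogonal to all earlier ones. This functional is determined by $\mathcal F_l=\sigma(\omega_j^i:i<l,\ j\le k)$. Given $\mathcal F_l$, the vectors $\omega_j^l$ are therefore independent $N(0,\hat\Delta_j^l\Pi_lA_j\Pi_l/d)$, and conditional means follow from ordinary Gaussian regression.

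The projections have bounded corank, and Gaussian quadratic forms concentrate. Induction gives, in probability,
$$\hat s^l\to s^l,\qquad(u^l-u^i)^\top\omega_j^i\to c_j^i\Delta_j^i\Lambda_j(z^i)\quad(i<l),$$
$$u^{L\top}\Gamma u^L\to\sum_l\{\nabla\Lambda(z^l)-I(z^l)z^l\}^\top w^l.$$
The last limit uses $\Gamma=K(z)-\sum z_jA_j$.

Regression with (12) shows that $E(\zeta_j^l-\zeta_j^{l-1}|\mathcal F_l)=O_j^l-O_j^{l-1}$, where
$$O_j^l=\sum_{i<l}\frac{(u^l-u^i)^\top\omega_j^i}{\hat\Delta_j^i}\,A_j\{\chi_j^i(u^l-u^i)-\chi_j^{i-1}(u^l-u^{i-1})\}.$$
This mean lies in the kernel of $\Pi_l$, where the conditional fluctuation is $O_p(d^{-1/2})$. Thus $\omega_j^l=\zeta_j^l-\zeta_j^{l-1}-(O_j^l-O_j^{l-1})+o_p(1)$. Let $b_j^{li}$ be the limiting coefficient of $A_ju^i$ in $c_j^l(O_j^l-O_j^{l-1})$. Then our points satisfy (8) up to $o_p(1)$. Here $\hat s^l$ may be replaced by $s^l$, by Dudley's bound applied to $v^\top\nabla B_j(u,s)$ with $|v|\le1$.

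By (6), $d$ times the covariance of $B_j(u^L,\hat s_j^L)-B_j(0,s_j^0)$ with $\zeta_j^l$ is $\hat J_j^lA_j(u^L-u^l)+\hat J_j^0A_ju^l$. With $\omega_j^l$ it is therefore $\hat\Delta_j^l\Pi_lA_j\Pi_l(u^L-u^l)$. So the conditional mean given $\mathcal F_L$ is $\sum_l(u^L-u^l)^\top\omega_j^l$. The conditional variance is $O(1/d)$, as is the variance of $B_j(0,s_j^0)$. Consequently $\sum_jB_j(u^L,\hat s_j^L)-\frac12u^{L\top}\Gamma u^L$ converges in probability to
$$\sum_{l<L}\Big[\sum_j\Lambda_j(z^l)(w_j^l\Delta_j^l)^{1/2}-\frac12\{\nabla\Lambda(z^l)-I(z^l)z^l\}^\top w^l\Big].\tag{13}$$

We choose the parameters in two phases.

*First phase.* Let $s^\circ=(J^\circ)^{-2}$, and take $s^0=s^\circ+I(0)J^\circ$, $z^l=0$ and $w^l=\Delta^l$. Then $s^{l+1}-s^\circ=I(0)(J^\circ-J^l)$, so $J^l$ increases and stays below $J^\circ$. Write its limit as $J^\circ-x$. If $x\ne0$, strict convexity of $t\mapsto t^{-2}$ gives
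$$x^\top I(0)x=x^\top\{(J^\circ-x)^{-2}-(J^\circ)^{-2}\}>2\sum_jx_j^2(J_j^\circ)^{-3},$$
contrary to (4). Hence $J^l\to J^\circ$. At a late step take $w^l=J^\circ-J^{l-1}$ instead, so that $s^{l+1}=s^\circ$. This phase contributes to (13) an amount arbitrarily close to $\frac12\nabla\Lambda(0)^\top J^\circ$.

*Second phase.* Follow the level path on a time grid of mesh $\tau$, taking $z^l=z(t)$ and $w^l=\tau\dot J(t)$. By (4), $s^l=J(t)^{-2}+O(\tau)$, and $\Delta^l=w^l+O(\tau^2)$ after the first step. As $\tau\to0$, the contribution tends to
$$\frac12\int\nabla\Lambda(z)^\top dJ-\frac12\int z^\top d(J^{-2}).$$
After integration by parts, the two contributions add up to $\mathcal E_\epsilon$.

Moreover $\|u^l\|_j^2\le s_j^0$ with probability tending to one, and $\min_js_j^0\le C$ because $|J^\circ|\asymp1$. So $|u^l|\le\varrho_0$ for a constant free of $\epsilon$. With (7) and (11), for $\varrho\ge\varrho_0$,
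$$\Big|\max_{|u|\le\varrho}H(u)-\mathcal E_\epsilon\Big|\le C_\varrho|\epsilon|^{1/5}+o_p(1).$$

Apply this to the Kronecker products of fixed $A_j$ and $\Gamma$ with growing identity matrices, which have the same $\Lambda$. It follows that $\mathcal E$ exists, whatever the paths, and that $|\mathcal E-\mathcal E_\epsilon|\le C|\epsilon|^{1/5}$. Dudley's bound gives $\mathcal E\le C$, and the first term of (5) gives $\mathcal E\ge1/C$. Letting $\epsilon\to0$ proves Theorem 2. ∎

## 4 Applications in Semiparametric Models

### 4.1 Method and theory

We return to model (1), with unknown links and design. The starting values come from convex surrogates, including an iterated form of the kernel weighted quadratic fit of Xiong et al. Running times count arithmetic operations and evaluations of elementary functions.

**Lemma 3.** *Assume (C1)–(C3) and that $G$ is observed. In polynomial time one can compute $O(\log n)$ candidates $(\tilde T,\tilde V,\hat f_j,\hat\gamma_j,\hat\Sigma_j)$, with $\tilde T$ and $\tilde V$ linear in $X$, one of which has the following properties.*

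*(i) $\tilde T=\{1+o_p(1)\}(T+\theta^\top V)$ with $|\theta|=o_p(r)$.*

*(ii) After a rotation, $\tilde V-V$ is a linear function of $(T,V)$ with operator norm $o_p(1)$, and $\hat f_j$, $\hat\gamma_j$ and $\hat\Sigma_j$ are consistent in operator norm.*

Form $\hat a_j$, $\hat A_j$ and $\hat\Gamma_j$ by substitution, and define the kernel weighted score
$$\hat\zeta_j(u,s)=\frac{\hat a_j}{nr^2}\sum_{i:G_i=j}Y_i\tilde V_i\,\psi_s'\{\hat a_j(\tilde T_i/r+u^\top\tilde V_i)\}+\hat\Gamma_ju.$$
List the rational schedules by length of description. For every candidate and each of the first $\lceil\log n\rceil$ schedules, run (8) with these estimates, discarding runs that meet a singular matrix. Each run gives a linear form $\tilde T+r\,u^{L\top}\tilde V$. Let $\check\beta^\top X$ be the one with the smallest training error. The listing of schedules serves only to avoid a numerical analysis of (3).

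**Theorem 3.** *Assume model (1) and (C1)–(C3), and let $\mathcal E$ be given by (5).*

*(i) $\hat R(\beta_0)-\min_\beta\hat R(\beta)=\{\mathcal E+o_p(1)\}r^2$.*

*(ii) If $\hat R(\hat\beta)\le\min_\beta\hat R(\beta)+o_p(r^2)$, then $R(\hat\beta)-R(\beta_0)=\{\mathcal E/3+o_p(1)\}r^2$.*

*(iii) If $G$ is observed, then $\check\beta$ is computed in time polynomial in $n$, and $\hat R(\check\beta)\le\min_\beta\hat R(\beta)+o_p(r^2)$.*

Two conclusions follow under these conditions.

1. The leading constants depend on the design and the links only through $f_j$, $\gamma_j$ and $\Sigma_j$.
2. When $G$ is observed, the starting rule of Lemma 3 has excess misclassification rate $o_p(r^2)$, so it classifies better than the 0-1 minimizer. At leading order, the reason to prefer a surrogate here is statistical and not computational.

### 4.2 From the Gaussian model to the data

Let $\mathbb P_n$ be the empirical measure, and put
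$$F_{j,u,s}=1(G=j)\,Y\big[\psi_s\{a_j(T/r+u^\top V)\}-\psi_0(T)\big],\qquad Z_j(u,s)=r^{-2}(\mathbb P_n-P)F_{j,u,s}.$$
Write $Z(u)=\sum_jZ_j(u,0)$ and $B(u)=\sum_jB_j(u,0)$. Almost surely no hyperplane contains more than $p$ sample points, so
$$H_n(u):=\frac{\hat R(\beta_0)-\hat R(\beta_{ru})}{r^2}=Z(u)-\frac{R(\beta_{ru})-R(\beta_0)}{r^2}+O(r).\tag{14}$$
The next three lemmas assume (C1)–(C3).

**Lemma 4.** *For $u$ in a fixed ball and $s$ in a compact subset of $(0,\infty)$, the processes $Z(u)$, $\nabla Z_j(u,s)$, $B(u)$ and $\nabla B_j(u,s)$ are uniformly bounded and asymptotically equicontinuous in probability, in Euclidean norm. Also $E\sup_{|u|\le\varrho}|Z(u)|\le C\sqrt\varrho$ for $1\le\varrho\le1/r$.*

A log-concave vector can be far from Gaussian in some directions. The following lemma shows that these directions are negligible for our purposes.

**Lemma 5.** *There are seminorms $N=N_n$ on $\mathbb R^d$, with $EN(\xi)=o(\sqrt d)$ for standard normal $\xi$, such that the following hold for bounded sequences $u,u',v,v'$ and fixed $s,s'>0$.*

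*(i) If $N(u-u')\to0$, the variances of $Z(u)-Z(u')$ and $B(u)-B(u')$ differ by $o(1/d)$.*

*(ii) If $N(u)+N(u')\to0$, all covariances among $Z(u)$, $Z(u')$, $v^\top\nabla Z_i(u,s)$ and $v'^\top\nabla Z_j(u',s')$ differ by $o(1/d)$ from those for $B$.*

**Lemma 6.** *Let $a$ and $b$ range over sets of size at most $e^{Cd}$, and suppose $P|F_{ab}|^q\le q!\,C^qr$ for all $q\ge1$. Let $\xi_{ab}$ be a centered Gaussian array whose covariances differ uniformly by $o(1/d)$ from those of $r^{-2}(\mathbb P_n-P)F_{ab}$. For constants $h_{ab}$, the Lévy distance between the laws of*
$$\max_a\min_b\{h_{ab}+r^{-2}(\mathbb P_n-P)F_{ab}\}\quad\text{and}\quad\max_a\min_b\{h_{ab}+\xi_{ab}\}$$
*tends to zero.*

*Proof of Theorem 3.*

*Step 1: localization.* Suppose $\hat R(\hat\beta)\le\hat R(\beta_0)+r^2$. The Vapnik–Chervonenkis (VC) bound $\sup|\hat R-R|=O_p(r^{3/2})$ shows that the excess risk tends to zero in probability. By Lemma 1(iv), $\hat\beta$ is a positive multiple of $\beta_{r\hat u}$ with $|r\hat u|=o_p(1)$. By (14) and Lemma 1(iii), $Z(\hat u)\ge|\hat u|^2/C-2$. Lemma 4 and Markov's inequality bound the probability that this happens with $2^i\le|\hat u|<2^{i+1}$ by $C2^{-3i/2}$. Hence $|\hat u|=O_p(1)$. On fixed balls, $H_n(u)=Z(u)-\frac12u^\top\Gamma u+o(1)$.

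*Step 2: upper bound.* We show that, for fixed $t,\varrho>0$,
$$\sup_{|u|\le\varrho}\{Z(u)-\tfrac t2u^\top\Gamma u\}\le t^{-1/3}\mathcal E+o_p(1).\tag{15}$$
For $B$ in place of $Z$, this follows from Theorem 2(ii), since $B(t^{-2/3}\,\cdot)$ has the law of $t^{-1/3}B$. It then holds in expectation as well.

By Lemma 4 we may restrict $u$ to a net of fixed mesh. By Lemma 6 we may replace $Z$ by a Gaussian process $Z^*$ with the same covariance. The dual Sudakov inequality (Ledoux and Talagrand, 1991) covers the ball by $\exp[C\varrho^2\{EN(\xi)\}^2/\delta^2]$ sets of $N$-diameter $\delta$. So the net splits into $e^{o(d)}$ cells of $N$-diameter $o(1)$.

By Lemma 5(i), within a cell the increments of $Z^*$ are dominated by those of $B$ plus independent noise of variance $o(1/d)$ at each point. The maximum of this noise has mean $o(1)$. The Sudakov–Fernique inequality now bounds the expected maximum over each cell by $t^{-1/3}\mathcal E+o(1)$. A deviation of size $\eta$ has probability at most $e^{-d\eta^2/C}$, and a union bound proves (15).

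*Step 3: lower bound.* Take the subsequence, schedule and points of Theorem 2(iii). Their Gaussian increments give $EN(u^l)\to0$. Hence, for some $\delta_n\to0$ and with probability tending to one, the points lie in
$$\mathcal A=\{(u^1,\dots,u^L):|u^l|\le\varrho_0,\ N(u^l)\le\delta_n\}.$$
Let $a$ range over a fine net in $\mathcal A$. Let $b$ index the following quantities: $Z(u^L)-\frac12u^{L\top}\Gamma u^L-\mathcal E+\eta$, and the inner products of the residuals of (8), computed with $\nabla Z_j$, with the points of a $1/2$-net of the unit sphere.

For any $\eta'>0$ and a fine enough net, the corresponding max-min for $B$ exceeds $-\eta'$ with probability at least $1-\eta'-o(1)$, by Lemma 4. Lemma 6 applies, by Lemmas 1(i) and 5(ii). So with the same asymptotic probability, the recursion driven by $\nabla Z_j$ has an approximate solution with residuals of norm at most $4\eta'$ and value at least $\mathcal E-\eta-2\eta'$.

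By Lemma 4 and induction over the $L$ steps, this solution approaches the exact one in probability as $n\to\infty$ and then $\eta'\to0$. The exact solution thus satisfies
$$H_n(u^L)\ge\mathcal E-\eta-o_p(1).\tag{16}$$
As $\eta$ and the initial subsequence were arbitrary, Steps 1–3 prove (i).

*Step 4: misclassification rate.* For $\hat\beta$ as in (ii), put $q=\frac12\hat u^\top\Gamma\hat u$. By (i) and (15),
$$\mathcal E+(1-t)q\le t^{-1/3}\mathcal E+o_p(1)$$
for each $t$. Letting $t\to1$ from both sides gives $q=\mathcal E/3+o_p(1)$. Lemma 1(iii) now gives (ii).

*Step 5: the algorithm.* Lemma 1(i) and (C2) give $r^{-2}\nabla_uPF_{j,u,s}=-\Gamma_ju+o(1)$, uniformly on the sets of Lemma 4. Take the good candidate of Lemma 3. The method is rotation equivariant, so the rotation can be ignored.

Up to a factor $1+o_p(1)$, the kernel weight in $\hat\zeta_j(u,s)$ equals $\psi'_{s'}(S)$, where $S=a_j(T/r+u'^\top V)$ and $(u',s')=(u,s)+o_p(1)$. The part of $\tilde V$ proportional to $T$ contributes a vector of norm $o_p(1)$ times
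$$r^{-2}\mathbb P_n\{1(G=j)Y\psi'_{s'}(S)T\}.$$
This factor is $O_p(1)$. To see it, write $T=rS/a_j-r\,u'^\top V$. The second part is covered by Lemma 4. For the first, $|S|\psi'_{s'}(S)$ has mean $O(r)$ and is a function of bounded variation of a linear form, so the VC bound applies.

Lemma 4 now gives $\hat\zeta_j=\nabla Z_j+o_p(1)$ uniformly. By the induction of Step 3, (16) persists, with an arbitrarily small loss in value and in probability, for the estimated recursion and a nearby rational schedule. That schedule is eventually on the list. With (i), this proves (iii). ∎

## Supplementary Material

We use the following consequence of Srivastava and Vershynin (2013). If a vector in $\mathbb R^p$ consists of the constant 1 and a log-concave vector, and has second moment matrix $\Sigma$, then its sample second moment matrix from $n'\ge p$ observations satisfies
$$E\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-\mathrm{Id}\|\le C(p/n')^{1/4}.\tag{17}$$

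**Proof of Lemma 1.** By (C3), in every group $(T,W)$ has a bounded mean and a covariance with eigenvalues in $[1/C,C]$. Log-concave densities on $\mathbb R^5$ with these properties share an envelope $Ce^{-|(t,y)|/C}$. Every sequence of them has a subsequence converging to another such density, uniformly on compact sets that avoid the boundary of the limiting support (Schuhmacher et al., 2011).

The limit puts mass at least $c$ on each side of $\{t=0\}$. This hyperplane therefore passes through the interior of the support and meets its boundary in a null subset. Arguing along subsequences, dominated convergence gives (i). Part (ii) holds because the limiting section is nondegenerate.

For $\beta\ne0$, the excess risk is $E\{|2g_G(T)-1|\,1(T\beta^\top X<0)\}$. Integrating over $T$ between 0 and $-\theta^\top V$ and using (i) gives (iii).

For (iv), the bound $|2g_1(t)-1|\ge\min(|t|,1)/C$ shows that $P(T\beta^\top X<0|G=1)\to0$. After rescaling, write $\beta^\top X=b_0T+b_1+b_2e^\top W$ with unit vectors $e$ and $(b_0,b_1,b_2)$. In any subsequential limit, this affine function has almost surely the sign of $T$. Hence $(b_0,b_1,b_2)\to(1,0,0)$. ∎

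**Proof of Lemma 3.** Split the sample into blocks of size $n_0=\lfloor nr^{1/6}\rfloor$. We use $O\{\log(1/r)\}$ blocks and, until the last paragraph, only their observations from group 1.

*A consistent start.* Enumerate the pairs $(g,\varrho)$, where $\varrho$ is a positive integer and $g:\mathbb R\to[0,1]$ is nondecreasing, continuous and piecewise linear with rational knots and values. For each of the first $\lceil\log n\rceil$ pairs, minimize over one block the average of the convex loss
$$\int_0^{\beta^\top X}g(t)\,dt-1(Y=1)\beta^\top X$$
of Auer et al. (1996), subject to the sample second moment of $\beta^\top X$ being at most $\varrho^2$. Accuracy $1/\log n$ suffices, and projected subgradient descent reaches it in polynomial time. Keep the solution with the fewest errors on the block.

Fix a large $\varrho$, and fix $g$ with $|\int_0^t(g-g_1)|\le\eta(1+|t|)$ for all $t$. By (17) and the contraction inequality, its solution has excess risk at most $C\eta+o_p(1)$ under the loss built from $g_1$. That excess risk equals
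$$E\int_T^{\beta^\top X}\{g_1(t)-g_1(T)\}\,dt\ \ge\ C^{-1}E\{\min(T^2,1)\,1(T\beta^\top X\le0)\}.$$
As $\eta$ is arbitrary, the VC bound and Lemma 1(iv) apply to the retained solution. Scaled to unit sample variance, it has the form $\beta^\top X=a(T+\theta^\top V)$ with $a\asymp1$ and $|\theta|=o_p(1)$.

*Refinement.* Suppose $\beta$ has this form with $|\theta|\le h$, where $r^{2/3}\le h\le h_0$ for a small constant $h_0$. On a new block, regress $Y/2$ on $X$ using the points with $|\beta^\top X|\le h$. Their number is of order $n_0h\ge d\,r^{-13/6}/C$, and their law is log-concave.

Put $U=\beta^\top X/h$. By Lemma 1, the second moment matrix of $(U,V)$ in this slab is close to $\mathrm{diag}(1/3,\Sigma_1)$. The regression function is $T+O(T^2)$, and $T/h$ has bounded moments. By (17) and the inequalities of Markov and Chebyshev, the fit is $T+e_0U+e^\top V$ with
$$|e_0|+|e|\le C(h^2+r^{25/24}),$$
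except with probability $O(r^{1/12})$. The new form thus has $a=1+O(h+r^{3/8})$ and $|\theta|\le C(h^2+r^{25/24})\le h/2$.

Halve $h$ and repeat while $h\ge r^{2/3}$. The last fit is $\tilde T$, and it satisfies (i). Since $h_0$ is unknown, each dyadic starting value in $[r^{2/3},1]$ supplies a candidate.

*The remaining estimates.* On a last block, let $\tilde V$ consist of 1 and an orthonormal basis of the forms orthogonal to 1 and $\tilde T$, for the sample inner product of group 1. Take $h=r^{2/3}$ and consider the points of group $j$ with $|\tilde T|\le h$. Let $\hat f_j$ be their number divided by $2hn_0$, let $\hat\Sigma_j$ be their average of $\tilde V\tilde V^\top$, and let $\hat\gamma_j=\sum Y\tilde T/(2\sum\tilde T^2)$. Part (ii) follows from Lemma 1, (17) and $n_0h^3\to\infty$. ∎

**Proof of Lemma 4.** Let $F$ be either $F_{j,u,0}$ or $v^\top\nabla F_{j,u,s}$ with $|v|\le1$. Let $F'$ be of the same type, with parameters within $\delta$ of those of $F$. Integrating first in $T$ and using the envelope in Lemma 1(i), we get $P|F-F'|^q\le q!\,C^qr\delta$. For $F_{j,u,0}$ the constant does not depend on the radius $\varrho$.

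Chain along nets of mesh $\varrho2^{-i}$, which have at most $e^{Cdi}$ points. By Bernstein's inequality, the largest link at level $i$ has expectation at most $C\{(\varrho\,i2^{-i})^{1/2}+ri\}$. Stop at mesh $r^4$, so that the terms $ri$ add up to $o(1)$.

Below this scale, $\nabla Z_j$ has Lipschitz constant $Cr^{-2}(1+\|\mathbb P_nVV^\top\|)=O_p(r^{-2})$, by (17). The remaining differences of the $F_{j,u,0}$ form a bounded class of VC dimension $O(d)$ with second moments $O(r^3)$. The expected supremum of $|\mathbb P_n-P|$ over such a class is $O\{r^3\log(1/r)\}$ (Giné and Koltchinskii, 2006). Both remainders are negligible, and summing the links gives the assertions for $Z$.

For $B$, the corresponding increments have variance at most $C\delta/d$, and Dudley's bound applies. ∎

**Proof of Lemma 5.** Fix $j$, and let $x$ have the law of $a_jV$ given $T=0$ and $G=j$. It is log-concave with bounded covariance, so its Poincaré constant is $O(\log d)$ (Klartag, 2023). Let $\mathcal K_q$ be its cumulant tensor of order $q$, and let $\mathcal L(a)=\log Ee^{a^\top x}$.

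Define symmetric tensors $P_i(x)$ by $e^{a^\top x-\mathcal L(a)}=\sum_i\langle a^{\otimes i},P_i(x)\rangle/i!$. For $i\ge1$ they have mean zero. For a symmetric tensor $S$ with slices $S_l$, we have $\partial_l\langle S,P_i\rangle=i\langle S_l,P_{i-1}\rangle$. Repeated use of the Poincaré inequality gives
$$E\langle S,P_i\rangle^2\le C_i(\log d)^i\|S\|_F^2.$$
So the matrix $M_{il}=E(P_i\otimes P_l)$ has operator norm $O\{(\log d)^{(i+l)/2}\}$.

The generating function of the $M_{il}$ is $\exp\{\mathcal L(a+b)-\mathcal L(a)-\mathcal L(b)\}$. Taking logarithms expresses $\mathcal K_{i+l}$, for $i,l\ge1$, as a fixed combination of Kronecker products of these matrices, restricted to symmetric tensors. Thus every arrangement of $\mathcal K_q$ as a $d^i\times d^{q-i}$ matrix, $0<i<q$, has norm $O\{(\log d)^{q/2}\}$. Its Frobenius norm is at most $\sqrt d$ times this bound.

For a partition $\mathcal P$ of the $q$ indices, let $\|\mathcal K_q\|_{\mathcal P}$ be the norm of $\mathcal K_q$ as a multilinear form with one Euclidean argument per block. Put
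$$N_q(w)=\sup_{|v_i|\le1}|\mathcal K_q(v_1,\dots,v_{q-1},w)|.$$
Theorem 2 of Latała (2006) states that, for $t\ge2$,
$$EN_q(\xi)\le C_q\sum_{\mathcal P}t^{(|\mathcal P|+1-q)/2}\|\mathcal K_q\|_{\mathcal P}.$$
For $q\ge3$ and $t=\sqrt d$, this is $O\{d^{1/4}(\log d)^{q/2}\}$. Let $N(w)$ be the sum over the groups of $|w^\top Ex|+\sum_{q=3}^{q_n}N_q(w)$, with $q_n\to\infty$ so slowly that $EN(\xi)=o(\sqrt d)$.

Covariances between different groups are $O(r/d)$. Within group $j$, Lemma 1(i) shows that they agree, up to $o(1/d)$, with those of $B_j$ when $N(0,A_j)$ is replaced by the law of $x$. After integration in $t$, they are $1/d$ times combinations of
$$Eh_0(w^\top x),\qquad E\{h_1(w^\top x)\,v^\top x\},\qquad E\{h_2(w^\top x)\,v^\top x\,v'^\top x\}.$$
Here $w\in\{u,u',u-u'\}$, $h_0$ is the absolute value, $h_1$ is an odd function of the form $\psi_s-1/2$, and $h_2$ is an even function of the form $\psi_s'$. In part (i), only $E|(u-u')^\top x|$ occurs.

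Suppose $N(w)\to0$. Along subsequences, $(w^\top x,v^\top x,v'^\top x)$ converges with all moments to a law with exponential tails. The first coordinate of the limit has mean zero, and all joint cumulants of order at least three that involve it vanish. It is therefore normal, and the other two coordinates are multiples of it plus residuals independent of it.

By the parity of $h_1$ and $h_2$, the means of the residuals drop out. The three limits thus depend only on second moments, which are the same for $x$ and for $N(0,A_j)$. ∎

**Proof of Lemma 6.** We use Lindeberg's method, as in Chatterjee (2006). With $\kappa=\kappa_0d$, the function
$$S(x)=\kappa^{-1}\log\sum_a\Big(\sum_be^{-\kappa x_{ab}}\Big)^{-1}$$
is within $C/\kappa_0$ of $\max_a\min_bx_{ab}$. Its gradient is a probability vector, and we write $\langle\cdot\rangle_x$ for the corresponding average.

Let $\varphi$ have three bounded derivatives. The absolute entries of the Hessian of $\varphi\circ S$ sum to $O(\kappa)$. Its third derivative in a direction $y$ is $O(\kappa^2\langle|y|^3\rangle_x)$. By Jensen's inequality, moving from $x$ to $x+ty$ with $0\le t\le1$ multiplies the weight of $(a,b)$ by at most $e^{\kappa|y_{ab}|}$ times three averages of $e^{\kappa|y|}$ with weights depending only on $x$. If $y$ is independent of $x$, the expected Taylor remainder is therefore at most
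$$C\kappa^2\max_{a,b}E\big(|y_{ab}|^3e^{4\kappa|y_{ab}|}\big).$$

Replace the $n$ summands $y=(r/d)(F-PF)$, one at a time, by independent copies of $\xi/\sqrt n$. The first-order terms cancel. The second-order terms total $\kappa\cdot o(1/d)$. The remainders total $O(\kappa_0^2r)$ for the original summands and $O(\kappa_0^2r^{3/2})$ for the Gaussian ones. Letting $n\to\infty$ and then $\kappa_0\to\infty$ completes the proof. ∎
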